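\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lens}{\operatorname{lens}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sharp neighborhood sizes for nearest neighbor cluster trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a density on $\R^d$ with maximum $\Lambda$. The $k$-nearest neighbor estimator of its cluster tree is known to keep a cluster of density $\lambda$ in one piece if $k\gtrsim(\Lambda/\lambda)\,d\log n$. We determine the worst-case requirement on $k$ up to a factor polynomial in $d$, for clusters that are wide compared with the neighborhood radius. When neighborhoods are dilated by $\alpha\in[1,2]$, the mutual graph needs $k\approx\alpha^{-d}(\Lambda/\lambda)\log n$. The symmetric graph has three regimes: its requirement is at first independent of $\Lambda/\lambda$, then grows as the square root of this ratio, and eventually becomes linear. In particular, the ordinary $k$-nearest neighbor graph with polynomially many neighbors tolerates density ratios up to $(27/16)^{d/2}$, within polynomial factors, and an example shows that it tolerates no more.
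\end{abstract}

\section{Introduction}

We study how many neighbors are needed to estimate the high-density clusters of a distribution from a nearest neighbor graph. As $\lambda$ varies, the connected components of $\{f\ge\lambda\}$ form the \emph{cluster tree} of a density $f$. A standard estimate of this tree is obtained by building the $k$-nearest neighbor graph of $n$ samples and deleting its vertices in order of increasing empirical density.

\citet{CDKL14} proved finite-sample guarantees for this estimator, under a condition that their linkage-based estimator does not need: to recover a cluster at level $\lambda$, they take $k\gtrsim(\Lambda/\lambda)\,d\log n$, where $\Lambda=\sup f$. In high dimension the condition is severe, since density ratios are typically exponential in $d$. For a Gaussian, the ratio between the mode and a typical point is about $e^{d/2}$. The same authors showed, by an example on the line, that the mutual graph needs $k\gtrsim\Lambda/\lambda$.

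How far can the condition be relaxed? We answer this by finding the cheapest way to disconnect the graph. It is to surround a dense \emph{core} by a sparse \emph{moat}, and the moat by a dense wall. The core is cut off if the part of the moat within its reach happens to receive no samples. In the mutual graph the core can be a single point. In the symmetric graph it must hold at least $k$ points, each with its own neighborhood to keep clear. In high dimension these neighborhoods hardly overlap until $k$ is exponentially large, so the cost of isolating the core is quadratic in $k$.

We compute this cost as an explicit function $\Phi(k)$ (Definition~\ref{def:phi}). For every density, a sufficiently wide cluster stays connected when $\Phi(k)$ exceeds $(\Lambda/\lambda)\log n$ by a polynomial in $d$ (Theorem~\ref{thm:upper}). The main step is a rearrangement argument showing that no density offers a much cheaper core than a ball (Lemma~\ref{lem:territory}). We then give a matching lower bound, using a density with just two nonzero values (Theorem~\ref{thm:lower}).

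\section{Definitions and previous work}

Throughout, $d\ge2$ and $1\le\alpha\le2$. We write $B(x,r)$ for a closed Euclidean ball, $v_d$ for the volume of the unit ball, and $A_\sigma$ for the set of points within distance $\sigma$ of $A$. Connected means path-connected. The letters $c,C$, with or without subscripts, denote positive absolute constants.

\subsection{Nearest neighbor cluster trees}

Let $X_n$ consist of $n\ge2$ independent draws from a density $f$ with $\Lambda=\sup f<\infty$. Let $r_k(x)$ be the least $r$ for which $B(x,r)$ holds $k$ points of $X_n$. The graph $G$ on $X_n$ has an edge between $x$ and $y$ if
$$
\begin{array}{ll}
\|x-y\|\le\alpha\max(r_k(x),r_k(y)) & \text{(symmetric graph)},\\[2pt]
\|x-y\|\le\alpha\min(r_k(x),r_k(y)) & \text{(mutual graph)}.
\end{array}
$$
The ordinary graphs have $\alpha=1$. Algorithm 2 of \citet{CDKL14} reports, for each $r$, the components of the subgraph induced by $\{x:r_k(x)\le r\}$. The smallest radius that occurs is roughly
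$$r_\Lambda=\Big(\frac{k}{nv_d\Lambda}\Big)^{1/d}.$$

To recover a cluster $A$, the algorithm must keep $A\cap X_n$ apart from other clusters and must also connect it. Chaudhuri et al.\ establish the first property without any reference to $\Lambda$, so our concern is the second.

\subsection{Previous work}

The closest results are Theorem 5.2 and Lemma 5.3 of \citet{CDKL14}. The former gives connectedness for $\alpha\ge\sqrt2$ and $k\gtrsim(\Lambda/\lambda)d\log n$. The latter disconnects the mutual graph for $d=1$ and $k\le\Lambda/(64\lambda)$. Together they leave open the logarithm, the role of the dimension, and the case of the symmetric graph. \citet{KL11} analyze the estimator under H\"older smoothness, and \citet{MHL09} compare the two graphs at a single level.

In fixed dimension, \citet{BCQY97} showed that $O(\log n)$ neighbors connect the mutual graph when the density is bounded above and below on a regular support. For uniform samples in the plane, the order $\log n$ is due to \citet{XK04}, with better constants by \citet{BBSW05}. The obstruction in the last paper is also a clump inside an empty annulus inside a wall, arising there as a fluctuation. For connectivity of fixed-radius graphs in growing dimension, see \citet{H26}, who treats samples on a sphere. We know of no earlier work that determines the joint dependence on $d$ and $\Lambda/\lambda$.

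Our proofs borrow several devices. Rearrangement has been applied to random families of balls by \citet{PP17}. Merging components by adding fresh randomness in shrinking windows follows \citet{BT17}. Lemma~\ref{lem:crowded} uses the parametrization of monotone maps due to \citet{M62}.

\section{Results}

\subsection{The cost of isolation}

Choose the unit of length so that a unit ball at density $\Lambda$ holds one sample on average. Let the core be a ball of radius $b$ at that density, and draw a ball of radius $a$ around each of its samples. We will see that the union has about the volume of a ball of radius
$$
M(a,b)=\begin{cases}ab&\text{if }a^{-2}+b^{-2}\ge1,\\ \sqrt{a^2-1}+\sqrt{b^2-1}&\text{otherwise.}\end{cases}
$$
A point on the boundary of the core finds about $K^d$ core samples within distance $s$ when $s=K/\cos\varphi$ and $b=K/\sin2\varphi$ for some $0<\varphi\le\pi/4$. Thus a larger core has more points but shorter edges, and we optimize over this tradeoff.

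\begin{defn}\label{def:phi}
For $K>0$ let
$$\Psi(K)=\min_{0<\varphi\le\pi/4}M\Big(\frac{\alpha K}{\cos\varphi},\frac{K}{\sin2\varphi}\Big).$$
The \emph{isolation cost} is $\Phi(k)=\Psi(k^{1/d})^d$ for the symmetric graph, and $\Phi(k)=\alpha^dk$ for the mutual graph.
\end{defn}

The following properties are proved in the appendix.

\begin{lemma}\label{lem:phi}
Let $\beta=3\sqrt3\,\alpha/4$ and $K_\alpha=\sqrt{8/9+2/(3\alpha^2)}$.
\begin{enumerate}
\item[(a)] For both graphs, $\theta\Phi(k)\le\Phi(\theta k)\le\theta^2\Phi(k)$ if $\theta\ge1$, and $k\le\Phi(k)\le4^dk$ if $k\ge1$.
\item[(b)] For the symmetric graph, $\Phi(k)=\beta^dk^2$ whenever $k\le K_\alpha^d$.
\item[(c)] As $K\to\infty$, the ratio $\Psi(K)/K$ increases to $\beta_\infty=\min_\varphi\,(\alpha/\cos\varphi+1/\sin2\varphi)$.
\end{enumerate}
\end{lemma}

\begin{center}
\begin{tabular}{c|ccc}
$\alpha$&$\beta$&$K_\alpha$&$\beta_\infty$\\\hline
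$1$&1.30&1.25&2.28\\
$\sqrt2$&1.84&1.11&2.78\\
$2$&2.60&1.03&3.46
\end{tabular}
\end{center}

\subsection{Matching bounds on the neighborhood size}

Each theorem applies to both graphs, with the corresponding $\Phi$.

\begin{thm}\label{thm:upper}
For a sufficiently large absolute constant $C$, let $0<\delta<1$ and $Cd\log(n/\delta)\le k\le n$. With probability at least $1-\delta$, the following is true for all connected $A\subset\R^d$ and all $\sigma\ge Cd^3r_\Lambda$. If $\lambda=\inf_{A_\sigma}f$ is positive and
$$\Phi(k)\ \ge\ d^{C}\,\frac{\Lambda}{\lambda}\,\log\frac n\delta,$$
then any two points of $A\cap X_n$ are joined by a path in $G$ whose vertices lie in $A_{\sigma/2}$.
\end{thm}

Hence $A\cap X_n$ is connected at every level of the estimated tree that contains $A_{\sigma/2}\cap X_n$. By Lemma 4.2 of \citet{CDKL14}, with high probability this includes their level $r(\lambda)\approx(k/(nv_d\lambda))^{1/d}$, once $r(\lambda)\le\sigma/2$. We do ask for a wider buffer than they do, by a factor of at most $O(d^3)$. For a given cluster this raises the sample size at which the guarantee begins by a factor of at most $d^{O(d)}$.

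\begin{thm}\label{thm:lower}
For a sufficiently large absolute constant $C'$, let $k\ge C'd\log n$ and $n\ge d^{C'd}k^2$. Suppose that
$$\Phi(k)\ \le\ \frac{R\log n}{C'd^3}.$$
Then there are a density $f$, a cube $A$, and a width $\sigma$ allowed by Theorem~\ref{thm:upper}, such that $f$ takes only the values $\Lambda$ and $\Lambda/R$ on $A_\sigma$, and with probability at least $1-1/n$ no component of $G$ contains $A\cap X_n$.
\end{thm}

In this example $A$ is fragmented at every level of the tree. The same is true for any subgraph of $G$. In particular, replacing the maximum of $r_k(x)$ and $r_k(y)$ by any other mean cannot remove the dependence on $\Lambda/\lambda$.

To read off the consequences, write $T=(\Lambda/\lambda)\log n$ and ignore factors polynomial in $d$. Beyond the standing assumption $k\gtrsim d\log n$, the number of neighbors that is necessary and sufficient is as follows.
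\begin{itemize}
\item The mutual graph needs $k=T/\alpha^d$.
\item The symmetric graph needs nothing further while $\Lambda/\lambda\le\beta^d\log n$. After that it needs $k=\sqrt{T/\beta^d}$, as long as this is at most $K_\alpha^d$. In general it needs $k=\Phi^{-1}(T)$, which is $T/(\beta_\infty-o(1))^d$ when $T^{1/d}\to\infty$.
\end{itemize}
In fixed dimension both requirements have the exact order $(\Lambda/\lambda)\log n$. In high dimension the two graphs differ exponentially. For $\alpha=1$ and $k$ polynomial in $d$, the mutual graph can fail at a polynomial density ratio, while the symmetric graph is safe up to $\beta^d=(27/16)^{d/2}$.

\section{Analysis of connectedness}

\subsection{Counts and volumes}\label{sec:prelim}

The graphs are invariant under scaling, so from now on we take $nv_d\Lambda=1$. Volumes $|E|$ and integrals are normalized so that $|B(x,r)|=r^d$. The expected number of samples in $E$, which we call its \emph{mass}, is then
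$$\mu(E)=\int_E\mu(x)\,dx,\qquad\mu(x)=f(x)/\Lambda\le1.$$
Put $K=k^{1/d}=r_\Lambda$ and $L=\log(n/\delta)$. Extend $X_n$ to an infinite i.i.d.\ sequence, and let $P$ and $P'$ be its first two blocks, with independent Poisson$(n/4)$ lengths. These are independent Poisson processes of intensity $\mu/4$. We use $P$ to grow components and $P'$ to merge them.

\begin{lemma}\label{lem:counts}
There is a constant $C_1$ such that, if $CdL\le k\le n$ with $C$ large, then with probability at least $1-\delta/3$ we have $P\cup P'\subset X_n$ and:
\begin{enumerate}
\item[(a)] Every ball of mass at most $k/2$ holds fewer than $k$ points of $X_n$, and every ball of mass at least $2k$ holds at least $k$.
\item[(b)] Every ball $B$ of mass at least $C_1dL$ holds at least $\mu(B)/8$ points of $P$.
\item[(c)] Every set $S$ of at least $k/16$ points of $P$ has $|\conv S|\ge k/(1000(d+2)^d)$.
\end{enumerate}
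\end{lemma}

\begin{proof}
Both block lengths lie in $[n/5,n/2]$ except with probability $4e^{-cn}$. By the relative Vapnik--Chervonenkis bounds \citep[see][Theorem C.1]{CDKL14}, in an i.i.d.\ sample of size at most $n$, with probability $1-\delta/12$ the count in every ball differs from its mean $m$ by at most $m/4+C_0dL$. Applying this to $X_n$, and to $P$ given its size, yields (a) and (b).

For (c), take a simplex of largest volume with vertices in $S$. Every point of $S$ has all barycentric coordinates at least $-1$, and so lies in the dilate of the simplex by $d+2$ about its centroid. If (c) fails, this dilate has mass at most $k/1000$ and holds at least $k/32$ samples other than the vertices. For a fixed choice of $d+1$ sample indices, that has probability at most $(32e/1000)^{k/32}$. There are at most $n^{d+1}$ choices.
\end{proof}

Next we relate $M$ to volumes. Given $a,b>0$, let $t(\omega)=\sqrt{a^2+b^2-2ab\cos\omega}$. On $[\pi/2,\pi]$ this increases while $ab\sin\omega$ decreases. The two are equal when the triangle with sides $a,b,t$ has altitude $1$ over the side $t$. Hence
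\begin{equation}\label{eq:M}
M(a,b)=\max_{\pi/2\le\omega\le\pi}\min\{t(\omega),\,ab\sin\omega\}.
\end{equation}
In particular $M$ is increasing in each argument, $M\le\min(ab,a+b)$, and
\begin{equation}\label{eq:scale}
\theta M(a,b)\le M(\theta a,\theta b)\le\theta^2M(a,b)\qquad(\theta\ge1).
\end{equation}
Let $\lens(z)=|B(0,b)\cap B(z,a)|$, a nonincreasing function of $\|z\|$, and let $U(a,b)=\int\min(1,\lens(z))\,dz$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:lens}
We have $M(a,b)^d/(8d^2)\le U(a,b)\le d\,M(a,b)^d$. Moreover, for $\pi/2\le\omega\le\pi$,
$$\int_{\|z\|\ge t(\omega)}\lens(z)\,dz\le\frac d2\,(ab\sin\omega)^d.$$
\end{lemma}

\begin{lemma}\label{lem:riesz}
Let $g,g':\R^d\to[0,1]$ be measurable.
\begin{enumerate}
\item[(a)] If $\int g=b^d$, then $\int\min(1,g*1_{B(0,a)})\ge U(a,b)$.
\item[(b)] If $\int g\le b^d$ and $\int g'\le b^d$, and $\varphi\in(0,\pi/4]$ is defined by $2b\sin\varphi=\min(s,\sqrt2\,b)$, then
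$$\iint_{\|x-y\|\le s}g(x)g'(y)\,dx\,dy\le2d\,(b^2\sin2\varphi)^d.$$
\end{enumerate}
\end{lemma}

\subsection{Every component has a large territory}

Adding a sample can delete edges of $G$, so we work with a subgraph defined by deterministic radii. For the mutual graph let $\rho(x)=(k/2)^{1/d}$. For the symmetric graph let $\rho(x)$ be the least radius of a ball around $x$ of mass $k/2$, or $10K$ if that is smaller. In the latter case we call $x$ \emph{capped}.

Two locations $x,y\in\R^d$ are \emph{adjacent} if $\|x-y\|\le\alpha\max(\rho(x),\rho(y))$. Under Lemma~\ref{lem:counts}(a), adjacent samples are joined in $G$. Locations within distance $K/2$ are always adjacent, and adjacent locations are within distance $20K$. For the rest of this section, paths and components refer to adjacency.

Put $\ell=30dK$. The \emph{territory} of $x\in P$ is the set of locations in $B(x,\ell)$ that are adjacent to some point of the component of $x$ in $P\cap B(x,\ell)$. How small can a territory be?

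\begin{lemma}\label{lem:territory}
With probability at least $1-\delta/3$, the territory of every point of $P$ has volume at least $V=c_1\Phi(k)/d^5$.
\end{lemma}

\begin{proof}
For the mutual graph, the territory contains a ball of volume $\alpha^dk/2$. So consider the symmetric graph. We add a point at a fixed location $x_0$, and show that its territory is too small with probability $O(d\,e^{-ck/d})$. The Mecke formula then bounds the expected number of exceptional points of $P$ by $O(nd\,e^{-ck/d})\le\delta/3$.

Split $P$ into independent processes $P_1,\dots,P_{2d}$ of intensity $\gamma\mu$, where $\gamma=1/(8d)$. Write $B_x=B(x,\rho(x))$, and explore outward from $x_0$:
$$D_0=B_{x_0},\qquad D_j=\bigcup_{x\in P_j\cap D_{j-1}}B_x.$$
For each explored point $x$, the ball $B(x,\alpha\rho(x))$ lies in the territory. If an explored point is capped we are done, since $10^dk\ge\Phi(k)$. In particular we may assume $\mu(D_0)=k/2$.

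Condition on $D=D_{j-1}$, and suppose its mass $m$ is at least $k/2$. Except with probability $e^{-c\gamma m}$, it holds at least $\gamma m/2$ points of $P_j$. Given their number, these are independent draws from $\mu$ restricted to $D$, and we reveal them one at a time. Call $D$ a \emph{trap} if there is a set $E$ with $\mu(E)\le2m$ for which
$$D'=\{x\in D:\mu(B_x\cap E)\ge k/4\}$$
has mass at least $m/2$.

\medskip\noindent\emph{Case 1: $D$ is not a trap.}
Let $E$ be the union of the balls $B_x$ revealed so far in this round. While $\mu(E)\le2m$, the next point has probability at least $1/2$ of either being capped or adding $k/4$ to $\mu(E)$. A total of $\gamma m/8$ such additions would exceed $2m$. By a Chernoff bound, except with probability $e^{-c\gamma m}$, we either find a capped point or obtain $\mu(D_j)\ge2m$.

\medskip\noindent\emph{Case 2: $D$ is a trap.}
Let $s$ be a median of $\rho$ on $D'$. Then $D_-=D'\cap\{\rho\le s\}$ and $D_+=D'\cap\{\rho\ge s\}$ each have mass at least $m/4$. We use $D_-$ to show that $s$ is large, and $D_+$ to produce territory.

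Let $b^d=2m$, and apply Lemma~\ref{lem:riesz}(b) to $\mu1_{D_-}$ and $\mu1_E$. With $H=b\sin2\varphi$, this gives
$$\frac m4\cdot\frac k4\le4dm\,H^d,\qquad\text{so that}\qquad H^d\ge\frac{k}{64d}.$$
Put $a=\alpha s$. Since $s\ge2b\sin\varphi=H/\cos\varphi$, the definition of $\Psi$ and Lemma~\ref{lem:phi}(a) yield
$$M(a,b)^d\ge\Psi(H)^d\ge\Phi(k)/(64d)^2.$$

Now take any $F\subset D_+$ of mass $m/8=b^d/16$, and a Poisson process of intensity $\gamma\mu1_F$. The balls of radius $a$ around its points have a union of expected volume
\begin{equation}\label{eq:union}
\int\Big(1-e^{-\gamma(\mu1_F)*1_{B(0,a)}}\Big)\ \ge\ \frac\gamma2\,U(a,16^{-1/d}b)\ \ge\ \frac{c\,\Phi(k)}{d^5}=:U_0,
\end{equation}
by Lemmas~\ref{lem:riesz}(a) and~\ref{lem:lens} and by (\ref{eq:scale}). It follows that for every set $E'$ with $|E'|\le U_0/2$, the set
$$\{x\in D_+:|B(x,a)\setminus E'|<U_0/(\gamma m)\}$$
has mass less than $m/8$. Otherwise we could choose $F$ inside it, and the expectation in (\ref{eq:union}) would be at most $U_0/2+U_0/8$.

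Let $E'$ be the union of the balls $B(x,a)$ over the points $x\in D_+$ revealed so far. It lies in the territory. While $|E'|\le U_0/2$, the next point has probability at least $1/8$ of adding $U_0/(\gamma m)$ to $|E'|$. Except with probability $e^{-c\gamma m}$, the round therefore ends with $|E'|\ge U_0/32$, and we are done.

\medskip
Finally, if the mass doubles in all $2d$ rounds, then $|D_{2d}|\ge\mu(D_{2d})\ge4^dk/2\ge\Phi(k)/2$.
\end{proof}

\subsection{Near ties}

Define $R$ by $\Phi(k)=d^CRL$, so that the hypothesis of Theorem~\ref{thm:upper} says $\mu\ge1/R$ on $A_\sigma$. Let
$$W=C_2d^3K,\qquad I=\lceil d\log_2(5W/K)\rceil,\qquad\tau=d^{-C_3}K.$$
Here $C_2$ is chosen so that $W-2I\ell\ge22K$, then $C_3$ is chosen large, and $C$ is chosen last. A \emph{window} is a ball $B(z_0,W)$ on which $\mu\ge1/R$.

A new sample that is almost equidistant from two components ought to join them. This can fail if one component supplies all of its neighbors. Call a location $z$ \emph{crowded} if some point of $P$ within distance $\dist(z,P)+\tau$ of $z$ is not adjacent to $z$. We show that such locations are rare.

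\begin{lemma}\label{lem:crowded}
Assume parts (b) and (c) of Lemma~\ref{lem:counts}, and let $B(z_0,W)$ be a window. Every location in $B(z_0,W-\ell)$ is adjacent to a point of $P$, and the crowded locations in this ball have total volume at most $\tau V/(6W)$.
\end{lemma}

\begin{proof}
Let $z\in B(z_0,W-\ell)$. For the mutual graph, $B(z,\alpha\rho(z)-\tau)$ has mass at least $\Phi(k)/(4R)\ge C_1dL$. It therefore meets $P$, and $z$ is not crowded.

For the symmetric graph, $B(z,9K)$ has mass at least $\Phi(k)/R$, so $\dist(z,P)\le9K$. Hence $B_z$ meets $P$ whether or not $z$ is capped. If $z$ is crowded, then $\rho(z)<\dist(z,P)+\tau\le10K$, so $B(z,\dist(z,P)+\tau)$ has mass at least $k/2$. When $d=2$ this is impossible: the open ball of radius $\dist(z,P)$ is empty and so has mass at most $k/4$, and the remaining shell has volume at most $20K\tau<k/4$.

So let $d\ge3$. For crowded $z$, let $S_z$ be the set of points of $P$ in $B(z,\dist(z,P)+\tau)$. There are at least $k/16$ of them. If $x\in S_z$ and $x'\in S_{z'}$, then
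$$\|x-z\|^2\le\|x'-z\|^2+20K\tau,\qquad\|x'-z'\|^2\le\|x-z'\|^2+20K\tau.$$
Adding these gives $(x-x')\cdot(z-z')\ge-20K\tau$, and this inequality extends to $x\in\conv S_z$ and $x'\in\conv S_{z'}$. Thus $z+\conv S_z$ and $z'+\conv S_{z'}$ are disjoint whenever $\|z-z'\|>\eta:=\sqrt{20K\tau}$.

All these sets lie in $B(2z_0,2W)$. By Lemma~\ref{lem:counts}(c), a family of crowded locations at mutual distances greater than $\eta$ has at most $1000(2W(d+2))^d/k$ members. Balls of radius $\eta$ around a maximal family cover the crowded locations, whose volume is therefore at most
$$k\Big(C_4d^4\sqrt{\tau/K}\Big)^d\le k\,C_4^3d^{12}(\tau/K)^{3/2}.$$
Here $C_4$ does not depend on $C_3$. Since $\tau V/(6W)\ge c\,(\tau/K)\,k/d^8$, the claim follows for large $C_3$.
\end{proof}

\subsection{Merging the components}

We use the isoperimetric inequality of \citet{LS93}: if a convex body of diameter at most $D$ is partitioned into measurable sets $S_1,S_2,S_3$ with $\dist(S_1,S_2)\ge\tau$, then
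\begin{equation}\label{eq:iso}
|S_3|\ge(\tau/D)\min(|S_1|,|S_2|).
\end{equation}

\begin{lemma}\label{lem:merge}
Fix a realization of $P$ that satisfies Lemma~\ref{lem:counts}(b,c) and the conclusion of Lemma~\ref{lem:territory}. Let $Q=B(z_0,W)$ be a window. With probability at least $1-\exp(-d^{C/2}L)$ over $P'$, all points of $P\cap B(z_0,22K)$ lie in one component of $(P\cup P')\cap Q$.
\end{lemma}

\begin{proof}
Split $P'$ into $I$ independent batches of intensity $\mu/(4I)$. Let $H_i$ be the adjacency graph on the points in $Q$ that belong to $P$ or to the first $i$ batches. Let $Q_i=B(z_0,W-2i\ell)$, and let $N_i$ count the components of $H_i$ that meet $P\cap Q_i$. The sequence $N_i$ is nonincreasing. Distinct components are more than $K/2$ apart, so $N_0\le(5W/K)^d\le2^I$. It suffices to show that $N_i\le\max(1,N_{i-1}/2)$ for every $i\le I$.

Condition on $H_{i-1}$. We may suppose that at least two of its components meet $P\cap Q_i$. Fix one of them, $\mathcal K$, and let $Q'=B(z_0,W-2i\ell+\ell)$. Let $Y$ be the set of locations in $Q'$ adjacent both to a point of $P\cap\mathcal K$ and to a point of $P\setminus\mathcal K$. Let $Y^+$ be the union of $Y$ and the crowded locations in $Q'$.

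Partition $Q'$ into $S_1,S_2,S_3$ according to whether
$$\dist(z,P\cap\mathcal K)-\dist(z,P\setminus\mathcal K)$$
is less than $-\tau$, greater than $\tau$, or neither. This function is $2$-Lipschitz, so $\dist(S_1,S_2)\ge\tau$. By the definition of crowding, $S_3\subset Y^+$, and every uncrowded location in $S_2$ is adjacent to a point of $P\setminus\mathcal K$. The territory of a point of $P\cap\mathcal K\cap Q_i$ therefore lies in $S_1\cup Y^+$. Likewise, the territory of a point of $P\cap Q_i$ outside $\mathcal K$ lies in $S_2\cup Y^+$. By (\ref{eq:iso}),
$$|Y^+|\ge\frac{\tau}{2W}\,(V-|Y^+|).$$
Thus $|Y^+|\ge\tau V/(3W)$, and Lemma~\ref{lem:crowded} gives $|Y|\ge\tau V/(6W)$.

Batch $i$ misses $Y$ with probability at most $\exp(-\tau V/(24WIR))$. If it hits $Y$, then $\mathcal K$ is joined to another component that meets $P\cap Q_{i-1}$. When this happens for every choice of $\mathcal K$, each component counted by $N_i$ contains at least two of those counted by $N_{i-1}$. The total failure probability is at most $I2^I\exp(-\tau V/(24WIR))$. Since $V/R=c_1d^{C-5}L$, this is at most $\exp(-d^{C/2}L)$ for large $C$.
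\end{proof}

To finish the proof of Theorem~\ref{thm:upper}, take a maximal $K$-separated set $Z$ of window centers. The open balls of radius $K/2$ around them are disjoint and have mass at least $2^{-d}k/R\ge8^{-d}$, so $Z$ has at most $8^dn$ members. With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:counts} and~\ref{lem:territory} hold, and that of Lemma~\ref{lem:merge} holds at every $z_0\in Z$.

Let $A$ be as in the theorem. Each point of $A$ is the center of a window. Given $x,x'\in A\cap X_n$, choose locations $x=z_1,\dots,z_p=x'$ in $A$ with consecutive distances at most $K$, and let $x_j\in P$ be adjacent to $z_j$. Some $z_0\in Z$ is within $K$ of $z_j$, and then $x_j,x_{j+1}\in B(z_0,22K)$. These two points are therefore connected inside $B(z_0,W)\subset A_{\sigma/2}$. Concatenating the paths connects $x$ to $x'$. \qed

\section{Lower bound}

The analysis suggests a core that attains the minimum in Definition~\ref{def:phi}. There is one complication. We can afford to keep only part of the moat empty, and the samples in the rest of it must not send edges to the core. The wall must be close enough to supply their neighbors, yet far enough that the core rarely reaches it. The next lemma, proved in the appendix, shows that these demands are compatible for $\alpha\le2$.

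\begin{lemma}\label{lem:wall}
Let $\kappa\ge1$, and let $\varphi$ attain the minimum defining $\Psi(\kappa)$. Put $s=\kappa/\cos\varphi$, $a=\alpha s$, $b=\kappa/\sin2\varphi$ and $M=M(a,b)$. There is an $\omega\in[\pi/2,\pi]$ such that $ab\sin\omega\le1$ and $t=t(\omega)$ satisfies
$$b\le M\le t,\qquad t^2\le M^2+2Ms\sin\varphi+s^2.$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We keep the normalization of Section~\ref{sec:prelim}. The hypotheses imply $R>1$.

\medskip\noindent\emph{The density.}
For the symmetric graph, let $\kappa^d=C_5dk$ with $C_5$ large, and take $\varphi,s,a,b,M,t$ from Lemma~\ref{lem:wall}. For the mutual graph, let $\kappa^d=4k$, $b=\kappa/d$ and $t=b+\alpha\kappa$. In the first case $M\le4\kappa$, and in both cases $b\le4\kappa$ and $t\le7\kappa$.

Since $n\ge d^{C'd}k^2$, we can place $\lceil\sqrt n\,\rceil$ centers, pairwise at least $40\kappa$ apart, in a cube of side $n^{1/d}/(2\sqrt d)$. Around each center, the ball of radius $b$ is the core and the shell between radii $b$ and $t$ is the moat. Set $\mu=1/R$ on the moats and $\mu=1$ on the rest of a concentric cube, whose side is chosen to make the total mass $n$. Let $f$ be proportional to $\mu$.

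The side of this cube is at least $(nv_d)^{1/d}\ge2n^{1/d}/\sqrt d$. Let $A$ be the concentric cube of half the side, and let $\sigma$ be a quarter of the side. For large $C'$ we have $\sigma\ge Cd^3r_\Lambda$, and $A$ contains the ball of radius $20\kappa$ around every center.

\medskip\noindent\emph{Neighborhood radii.}
Let $\rho^+(y)$ be the least radius of a ball around $y$ of mass $2k$. This function is $1$-Lipschitz. By Lemma~\ref{lem:counts}(a) with $\delta=1/n$, we have $r_k\le\rho^+$ everywhere, except with probability $1/(3n)$. Put one of the centers at the origin. For the symmetric graph, we claim that
\begin{equation}\label{eq:radii}
\rho^+(y)\le s\qquad\text{if }\|y\|\le b\text{ or }M\le\|y\|\le16\kappa.
\end{equation}

For $y$ in the core, $|B(y,s)\cap B(0,b)|$ is least when $\|y\|=b$. The intersection then contains a double cone of total height $s\ge\kappa$ over a $(d-1)$-dimensional disc of radius $b\sin2\varphi=\kappa$. As $v_{d-1}\ge v_d/2$, its volume is at least $\kappa^d/(2d)\ge2k$.

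For $M\le\|y\|\le16\kappa$, consider the vectors $u$ with
$$\frac{\kappa}{8d}\le\frac{u\cdot y}{\|y\|}-s\sin\varphi\le\frac{\kappa}{4d},\qquad s^2-\frac{\kappa^2}{4d}\le\|u\|^2\le s^2.$$
Since $\|y\|\ge M\ge\kappa$, they satisfy $\|y+u\|^2\ge M^2+2Ms\sin\varphi+s^2\ge t^2$, so $\mu(y+u)=1$. Each slice of this set perpendicular to $y$ is an annulus. Its squared outer radius lies between $\kappa^2(1-\frac{3}{4d})$ and $\kappa^2$, and its squared inner radius is smaller by $\kappa^2/(4d)$. The annulus thus fills a constant fraction of a disc of radius $\kappa$, and the set has volume at least $c\kappa^d/d\ge2k$. This proves (\ref{eq:radii}).

For the mutual graph, if $t\le\|y\|\le16\kappa$ then half of $B(y,\kappa)$ lies beyond the moat, so $\rho^+(y)\le\kappa$.

In both cases the Lipschitz property gives $\rho^+\le6\kappa$ within distance $16\kappa$ of any center. Elsewhere in the support $\rho^+\le2\kappa$, because $\mu=1$ on an orthant of $B(y,2\kappa)$. Edges therefore have length at most $12\kappa$, and only points within $16\kappa$ of a center can be joined to its core.

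\medskip\noindent\emph{Isolating one core.}
Couple $X_n$ with nested Poisson processes $P^-\subset P^+$ of intensities $\mu/2$ and $2\mu$, so that $P^-\subset X_n\subset P^+$ except with probability $2e^{-cn}$.

For the symmetric graph, let $F$ consist of the shell $b<\|y\|<M$ together with all locations outside the core that are within distance $a$ of a core point of $P^+$. If $P^+$ misses $F$, then by (\ref{eq:radii}) no edge of $G$ leaves the core. The core holds samples, since its mass is at least $2k$. Conditioning on the core points and applying Jensen's inequality, $P^+$ misses $F$ with probability at least $\exp(-2\,\E\mu(F))$. A location $y$ with $\|y\|\ge M$ belongs to $F$ with probability at most $\min(1,2\lens(y))$. By Lemmas~\ref{lem:lens} and~\ref{lem:wall},
$$2\,\E\mu(F)\le\frac2R\big(M^d+2U(a,b)\big)+4\int_{\|y\|\ge t}\lens(y)\,dy\le\frac{5dM^d}{R}+2d.$$
Now $M^d=\Phi(C_5dk)\le(C_5d)^2\Phi(k)$, so the right side is at most $\frac14\log n$.

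For the mutual graph, ask that the core hold a point of $P^-$ and that the moat hold no point of $P^+$. Then no edge leaves the core, since points beyond the moat are more than $\alpha\kappa$ away from it. The probability of this event is at least
$$\big(1-e^{-2k/d^d}\big)\exp(-2t^d/R)\ge\tfrac12\,d^{-d}\exp(-8e\,\alpha^dk/R)\ge n^{-1/4}.$$

\medskip\noindent\emph{Conclusion.}
The events for different centers depend on disjoint regions, so they are independent. All of them fail with probability at most $(1-n^{-1/4})^{\sqrt n}\le\exp(-n^{1/4})$. Otherwise some nonempty core is cut off from the other samples in $A$. Such samples exist, because $A$ contains a ball of mass $2k$ disjoint from the cores. The failure probabilities sum to less than $1/n$.
\end{proof}

\section{Final remarks}

Our two bounds differ by a polynomial in $d$, which we have not optimized. When $k$ is itself polynomial in $d$, they identify the critical base $\beta$ but say little about the dependence on $k$. Is the square-root law accurate to within constants in this range, once the right power of $d$ is supplied?

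Theorem~\ref{thm:upper} lets connecting paths stray a distance $O(d^3r_\Lambda)$ from the cluster. We do not know the threshold when the buffer is only a constant multiple of the neighborhood radius.

Finally, the hard density depends on $n$ and varies at the scale of a single neighborhood. The lower bound thus limits guarantees stated in terms of $\Lambda/\lambda$, and leaves room for better ones under smoothness assumptions.

\appendix

\section{Proof details}

\subsection{Proof of Lemma~\ref{lem:lens}}

Let $\pi/2\le\omega\le\pi$, let $\|z\|=t=t(\omega)$, and let $h=ab\sin\omega/t$. The lens consists of two caps, each at most a half-ball, over a common disc of radius $h$. It lies in the ball of radius $h$ about the center of that disc. It also contains a double cone over the disc, of total height
$$a+b-t\ge\frac{h^2}{2a}+\frac{h^2}{2b}\ge\frac{h\sin\omega}{2}.$$
Using $v_{d-1}\ge v_d/2$, we obtain
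\begin{equation}\label{eq:lens}
\frac{\sin\omega}{4d}\,h^d\le\lens(z)\le h^d.
\end{equation}
The product $th=ab\sin\omega$ decreases as $t$ grows. In polar coordinates, the integral in the lemma is therefore at most
$$d\,(ab\sin\omega)^d\log\frac{a+b}{t(\omega)}\le d\,(ab\sin\omega)^d\log\sqrt2,$$
which proves the second claim.

If $M=ab$, then $U\le\int\lens=M^d$. Otherwise $M=t(\omega)=ab\sin\omega$ for some $\omega$, and $U\le M^d+\frac d2M^d\le dM^d$.

In the other direction, (\ref{eq:lens}) and the monotonicity of $\lens$ give
$$U\ge\frac{\sin\omega}{4d}\,\min\{t(\omega),ab\sin\omega\}^d$$
for every $\omega$. Use the maximizer in (\ref{eq:M}) if its sine is at least $1/d$. If not, use the angle with $\sin\omega=1/d$. For this angle $ab\sin\omega\ge M$ and $t(\omega)^d\ge(a+b)^d(1-d^{-2})^{d/4}\ge M^d/2$. \qed

\subsection{Proof of Lemma~\ref{lem:riesz}}

We use the following consequence of Riesz's rearrangement inequality and the bathtub principle \citep[Theorems 3.7 and 1.14]{LL01}. Among functions $g,g'$ with values in $[0,1]$ and prescribed integrals, $\iint_{\|x-y\|\le s}g(x)g'(y)$ is largest for the indicators of concentric balls.

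For (a), let $u=g*1_{B(0,a)}$. Then $\int u=(ab)^d$, and
$$\int\min(1,u)=\int u-\sup_{|E|<\infty}\Big(\int_Eu-|E|\Big).$$
The supremum is largest when $g=1_{B(0,b)}$.

For (b), we may take $g=g'=1_{B(0,b)}$. Two balls of radius $b$ whose centers are at distance $w$ intersect inside a ball of radius $\sqrt{b^2-w^2/4}$. The double integral is thus at most
$$\int_0^{\min(s,2b)}d\,w^{d-1}(b^2-w^2/4)^{d/2}\,dw.$$
On this range $w\sqrt{b^2-w^2/4}\le b^2\sin2\varphi$. The claim follows because $b\min(s,2b)\le2b^2\sin2\varphi$. \qed

\subsection{Proofs of Lemmas~\ref{lem:phi} and~\ref{lem:wall}}

We first describe a minimizer $\varphi$ for $\Psi(K)$. Write
$$y=1/\sin\varphi,\qquad s=K/\cos\varphi,\qquad a=\alpha s,\qquad b=sy/2,\qquad M=M(a,b).$$
The function $M(\cdot,\cdot)$ is continuously differentiable, since the two formulas and their gradients agree on $a^{-2}+b^{-2}=1$. The derivatives of $\log a$ and $\log b$ with respect to $\varphi$ are $\tan\varphi$ and $-(y^2-2)\tan\varphi$. So the objective has positive derivative at $\pi/4$, and it tends to infinity as $\varphi\to0$. A minimizer therefore exists and is a critical point. There are two cases.

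\medskip\noindent\emph{Case I: $a^{-2}+b^{-2}\ge1$.} Here $\varphi$ is a critical point of $ab$, so $y^2=3$. Then
\begin{equation}\label{eq:caseI}
s^2=\tfrac32K^2,\qquad b^2=\tfrac98K^2,\qquad M=\beta K^2.
\end{equation}

\noindent\emph{Case II: $a^{-2}+b^{-2}<1$.} Let $\Delta=M^2-a^2-b^2$, which is positive by (\ref{eq:M}). We have $2M\sqrt{a^2-1}=2a^2+\Delta$ and $2M\sqrt{b^2-1}=2b^2+\Delta$. The critical point equation $a^2/\sqrt{a^2-1}=(y^2-2)\,b^2/\sqrt{b^2-1}$ becomes
$$2+\Delta/b^2=(y^2-2)(2+\Delta/a^2).$$
If $y^2<3$, then $b<a$ and the left side exceeds the right. Hence
\begin{equation}\label{eq:caseII}
y^2\ge3,\qquad\Delta\ge2(y^2-3)\,b^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
We start with (b). Taking $\sin^2\varphi=1/3$ and using $M\le ab$ shows that $\Psi(K)\le\beta K^2$ for all $K$. Equality holds in Case I. In Case II, put $u=y^2\ge3$. By (\ref{eq:caseII}),
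$$\frac{M^2}{K^2}\ge\frac{\alpha^2u}{u-1}+\frac{u^2}{4(u-1)}\,(2u-5).$$
For $u\ge3$ the first term has derivative at least $-1$, and the second has derivative at least $9/4$. The sum is thus at least its value at $u=3$, which is $\frac32\alpha^2+\frac98=\beta^2K_\alpha^2$. So $M\ge\beta K_\alpha K\ge\beta K^2$ when $K\le K_\alpha$.

Part (a) is immediate for the mutual graph. For the symmetric graph, the scaling bounds follow from (\ref{eq:scale}). Taking $\varphi=\pi/4$ gives $\Psi(K)\le(1+\sqrt2\,\alpha)K\le4K$. Since $K_\alpha>1$, we also have $\Phi(k)\ge k\,\Phi(1)=k\beta^d\ge k$.

Part (c) follows from (\ref{eq:scale}) and the bounds $a+b-2\le M(a,b)\le a+b$, valid for $a,b\ge\sqrt2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wall}]
Apply the description above with $K=\kappa$.

In Case I, $ab=\beta\kappa^2>1$, and we choose $\omega$ with $ab\sin\omega=1$. Then $b\le ab=M\le\sqrt{a^2+b^2}\le t$ and $t^2=a^2+b^2+2\sqrt{M^2-1}$. After substituting (\ref{eq:caseI}) and dividing by $\kappa^2$, the remaining inequality reads
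$$J(\beta,\kappa):=\beta^2\kappa^2+\sqrt2\,\beta\kappa+\tfrac38-\tfrac89\beta^2-2\sqrt{\beta^2-\kappa^{-4}}\ \ge\ 0,$$
where $27/16\le\beta^2\le27/4$. For $\kappa\ge1$,
$$\partial_\kappa J\ge2\beta^2+\sqrt2\,\beta-\frac{4}{\sqrt{\beta^2-1}}>5.2-4.9>0.$$
At $\kappa=1$,
$$\partial_\beta J=\frac{2\beta}{9}+\sqrt2-\frac{2\beta}{\sqrt{\beta^2-1}}<\frac1{\sqrt3}+\sqrt2-2<0.$$
Therefore $J\ge J(\tfrac{3\sqrt3}{2},1)=\tfrac98+\tfrac32\sqrt6-\sqrt{23}>0.003$.

In Case II, choose $\omega=\pi$. Then $b\le\sqrt{a^2+b^2}\le M\le a+b=t$, and we need $2ab\le\Delta+2Ms/y+s^2$. Dividing by $s^2$ and using (\ref{eq:caseII}), it is enough that
$$\tfrac12y^2(y^2-3)+\sqrt{1+4\alpha^2/y^2}+1-\alpha y\ \ge\ 0\qquad\text{for }y\ge\sqrt3.$$
The derivative of the left side in $\alpha$ is at most $2/y-y<0$, so we may take $\alpha=2$. Its derivative in $y$ is then at least $3y-4/y^2-2>0$, and its value at $y=\sqrt3$ is $\sqrt{19/3}+1-2\sqrt3>0.05$.
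\end{proof}

\begin{thebibliography}{99}

\bibitem[Balister et~al.(2005)]{BBSW05}
P.~Balister, B.~Bollob\'as, A.~Sarkar, and M.~Walters. Connectivity of random $k$-nearest-neighbour graphs. \emph{Advances in Applied Probability}, 37:1--24, 2005.

\bibitem[Benjamini and Tassion(2017)]{BT17}
I.~Benjamini and V.~Tassion. Homogenization via sprinkling. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 53:997--1005, 2017.

\bibitem[Brito et~al.(1997)]{BCQY97}
M.~Brito, E.~Ch\'avez, A.~Quiroz, and J.~Yukich. Connectivity of the mutual $k$-nearest-neighbor graph in clustering and outlier detection. \emph{Statistics and Probability Letters}, 35:33--42, 1997.

\bibitem[Chaudhuri et~al.(2014)]{CDKL14}
K.~Chaudhuri, S.~Dasgupta, S.~Kpotufe, and U.~von Luxburg. Consistent procedures for cluster tree estimation and pruning. arXiv:1406.1546, 2014.

\bibitem[Hu(2026)]{H26}
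W.~Hu. Dimension-uniform connectivity laws and hitting times for spherical random geometric graphs. arXiv:2611.30377, 2026.

\bibitem[Kpotufe and von Luxburg(2011)]{KL11}
S.~Kpotufe and U.~von Luxburg. Pruning nearest neighbor cluster trees. In \emph{International Conference on Machine Learning}, 2011.

\bibitem[Lieb and Loss(2001)]{LL01}
E.~Lieb and M.~Loss. \emph{Analysis}. American Mathematical Society, second edition, 2001.

\bibitem[Lov\'asz and Simonovits(1993)]{LS93}
L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures and Algorithms}, 4:359--412, 1993.

\bibitem[Maier et~al.(2009)]{MHL09}
M.~Maier, M.~Hein, and U.~von Luxburg. Optimal construction of $k$-nearest-neighbor graphs for identifying noisy clusters. \emph{Theoretical Computer Science}, 410:1749--1764, 2009.

\bibitem[Minty(1962)]{M62}
G.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29:341--346, 1962.

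\bibitem[Paouris and Pivovarov(2017)]{PP17}
G.~Paouris and P.~Pivovarov. Random ball-polyhedra and inequalities for intrinsic volumes. \emph{Monatshefte f\"ur Mathematik}, 182:709--729, 2017.

\bibitem[Xue and Kumar(2004)]{XK04}
F.~Xue and P.~R. Kumar. The number of neighbors needed for connectivity of wireless networks. \emph{Wireless Networks}, 10:169--181, 2004.

\end{thebibliography}

\end{document}
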